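# Solving Bilinear Equations with Correlated Gaussian Data Near the Counting Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two real vectors $h$ and $x$, of sizes $L$ and $P$, are to be found from $M$ products $y_m=\langle a_m,h\rangle\langle b_m,x\rangle$. The pairs $(a_m,b_m)$ are i.i.d. Gaussian, with standard marginals and a known cross-correlation $C$ such that $\|C\|\le\rho<1$. The spectral initialization of Marques, Mateos and Eldar comes with a consistency statement for $M\to\infty$ at fixed dimension. We show that a weighted version, followed by a bounded number of message passing steps, reaches any prescribed accuracy once $M\ge\frac54(L+P)$. Subgradient iterations then converge linearly to the solution. This holds for every such $C$ and every fixed $h,x$, with probability tending to one as $L$ and $P$ grow proportionally. If $r=h^TCx/(\|h\|\|x\|)$ is below a small constant in magnitude, then $(1+\varepsilon)(L+P)$ equations suffice for every $\varepsilon>0$, and the factor one is optimal. The method needs some restriction on $r$ to attain it: for $r>1/\sqrt2$ and $C=\rho I$ with $\rho$ near one, it stalls with a constant fraction more than $L+P$ equations.**

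***Index Terms*—Bilinear equations, correlated data, spectral initialization, message passing, sample complexity.**

## I. Introduction

Consider the equations
$$y_m=a_m^Th\cdot b_m^Tx,\qquad m=1,\dots,M,\tag{1}$$
in the nonzero unknowns $h\in\mathbb R^L$ and $x\in\mathbb R^P$. The vectors $\gamma_m=(a_m;b_m)$ are i.i.d. $\mathcal N(0,S)$, where
$$S=\begin{bmatrix}I_L&C\\C^T&I_P\end{bmatrix}$$
is known. Put $N=L+P$. Only $hx^T$ can be identified, and it has $N-1$ degrees of freedom. Such systems model blind deconvolution and self-calibration. We ask how close to this count an efficient solver can operate when $a_m$ and $b_m$ are correlated.

**Relation to prior work.** The SIGIBE solver of Marques, Mateos and Eldar [1] starts from the dominant eigenvector of $S^{-1}M^{-1}\sum_m y_m\gamma_m\gamma_m^T$, which requires $\|C\|<1$. Their Lemma 1 asserts that, as $M\to\infty$ with $L,P$ fixed, the initialization has the correct norms (P1) and outer product (P2). Recovery guarantees are left open there.

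Guarantees for partly Fourier designs carry logarithmic factors [2], [3], as does the recent landscape theorem [4]. For independent Gaussian $a_m,b_m$, convex [5] and non-convex [6] methods succeed with $M\ge cN$ for a large unspecified $c$. Whitening turns (1) into a symmetric rank-two problem, so [5], [7] give the same order for correlated data. Identifiability near the counting bound is studied in [8], without an efficient solver.

Precise constants are known for neighboring problems. Message passing solves real phase retrieval with about $1.13$ equations per unknown [9], [10]. Multi-index models have known thresholds for obtaining a nonzero overlap [11], [12], and [13] gives replica predictions for matrix sensing. We know of no earlier guarantee close to the counting bound for (1) with general correlation.

**Contributions.** Suppose that $\|C\|\le\rho<1$ and $\min(L,P)\ge\tau N$. Let
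$$r=h^TCx/(\|h\|\|x\|)$$
be the correlation between the two factors of $y_m$. Theorem 1 gives (P1) and (P2) to any accuracy, followed by exact recovery, from $5N/4$ equations. For $|r|\le r_0(\rho,\tau)$, it needs only $N$ equations for the initialization and $(1+\varepsilon)N$ for exact recovery. For each $C$, this condition excludes only an exponentially small fraction of signal directions. Theorem 2 shows that strong correlation can prevent the method from reaching the counting bound.

Several tools are borrowed. The iteration is a matrix-valued form of generalized approximate message passing [14], [15], analyzed by Gaussian conditioning [16], [17]. Weighted spectral methods come from [18], [19]. Representing an eigenvector through an artificial message passing phase is the idea of [20], and the local solver follows [6]. The central step of this paper is the analysis of the information in one correlated product (Lemma 4) and of the resulting matrix recursion (Lemma 5).

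*Notation:* We write $\mathbf 1=(1,1)^T$ and $\operatorname{corr}J=J_{12}/\sqrt{J_{11}J_{22}}$. "With high probability" (w.h.p.), $o_P$ and $O_P$ refer to $N\to\infty$. These bounds are uniform in the admissible $L,P,M,C,h,x$, which are fixed before the data are drawn. The letter $c$ denotes positive, dimension-free constants that may change from line to line.

## II. Problem Formulation and Algorithm

Fix $\rho\in[1/10,1)$ and $\tau>0$. Unless stated otherwise, we assume
$$\|C\|\le\rho,\qquad \min(L,P)\ge\tau N,\qquad \alpha:=M/N\in[1,2].\tag{2}$$
Equations beyond the first $2N$ may be discarded.

After rescaling, and changing the signs of $y$ and $h$ if necessary, we have $\|h\|=\|x\|=1$ and $r\ge-1/10$. We treat the scale and $r$ as known until the proof of Theorem 1.

Let $\theta=(h;x)$. Let $\mathcal A(h';x')\in\mathbb R^{M\times2}$ have rows $(a_m^Th',\,b_m^Tx')$, and let $\mathcal A^*$ be the adjoint map. The rows of $Z=\mathcal A(\theta)$ are copies of
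$$z\sim\mathcal N(0,\Sigma),\qquad \Sigma=\begin{bmatrix}1&r\\r&1\end{bmatrix},$$
and we write $y=z_1z_2$. The matrix $G$ with rows $S^{-1/2}\gamma_m$ is standard Gaussian. Thus w.h.p. $\|G\|\le3\sqrt M$, in which case
$$\frac1M\sum_m|a_m^Tu|\,|b_m^Tv|\le9\|u\|\|v\|\quad\text{for all }u,v.\tag{3}$$

### A. Subgradient iterations

Let $\ell(h',x')=M^{-1}\sum_m|a_m^Th'\,b_m^Tx'-y_m|$. Given $(h_0;x_0)$, let $P_0$ project onto $h_0^\perp$. While $\ell>0$, iterate
$$\begin{bmatrix}h_{i+1}\\x_{i+1}\end{bmatrix}=\begin{bmatrix}h_i\\x_i\end{bmatrix}-\frac{\ell(h_i,x_i)}{\|g_i\|^2}g_i,\qquad g_i=\frac1M\sum_m\operatorname{sign}(a_m^Th_i\,b_m^Tx_i-y_m)\begin{bmatrix}(b_m^Tx_i)P_0a_m\\(a_m^Th_i)b_m\end{bmatrix}.\tag{4}$$

**Lemma 1** *If $M\ge(1+\varepsilon)N$, there are $\delta_0,c>0$, depending on $\rho,\varepsilon$, such that w.h.p. every start within $\delta_0$ of $\pm\theta$ gives $\|h_ix_i^T-hx^T\|_F\le(1-c)^i$ for all $i$.*

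*Proof:* For a unit vector $(u;v)$ with $u\perp h$, put $q_m=a_m^T(ux^T+hv^T)b_m$. The middle matrix has rank at most two and Frobenius norm one. Given $a_m$, the variable $q_m$ is therefore Gaussian with variance at least $(1-\rho^2)g^2/2$, where $g$ is a standard normal projection of $a_m$. Hence, for $\eta\in(0,1)$,
$$\mathbb Ee^{-|q_m|/t}\le\mathbb E\min(1,ct/|g|)\le c_\eta t^{1-\eta}.$$
It follows that $\mathbb P(M^{-1}\sum|q_m|\le t)\le(ec_\eta t^{1-\eta})^M$.

Choose $\eta$ with $(1-\eta)(1+\varepsilon)>1$, and then $t$ small. Take a union bound over a $t/30$-net of size at most $(90/t)^N$. By (3), w.h.p. $M^{-1}\sum|q_m|\ge t/2$ for all such $(u;v)$.

By symmetry, suppose the start is near $\theta$. The iterates stay in a hyperplane containing $\theta^\circ=(\lambda h;x/\lambda)$, where $\lambda=\|h_0\|^2/h^Th_0=1+O(\delta_0)$. Write the current iterate as $\theta^\circ+\Delta$ with $\Delta=(u;v)$, so that $|u^Th|\le\delta_0\|u\|$. If $\delta_0$ is small and $\|\Delta\|=O(\delta_0)$, the preceding bound and (3) give
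$$\ell\ge t\|\Delta\|/4,\qquad g_i^T\Delta\ge\ell-5\|\Delta\|^2\ge3\ell/4,\qquad\|g_i\|\le18.$$
So $\|\Delta\|^2$ decreases by at least $\ell^2/(2\|g_i\|^2)\ge c\|\Delta\|^2$. Induction completes the proof. ■

No method can recover $hx^T$ exactly when $M\le N-2$. Indeed, $q_m\ne0$ almost surely for each fixed $(u;v)$. The gradients of the $M$ equations, restricted to the slice $h^Th'=1$, are thus almost surely linearly independent. The implicit function theorem then yields a curve of solutions with distinct outer products.

### B. Message passing iterations

Partition $N\times N$ matrices into blocks of sizes $L$ and $P$. For a $2\times2$ matrix $J$, let $J\circ S$ have blocks $J_{ij}S_{ij}$. Define
$$\pi(X)_{ij}=\operatorname{tr}(X_{ij}S_{ji}),\qquad\Gamma(J)=M^{-1}\pi\big((J\circ S)^{-1}\big),$$
the latter for $J\succeq0$ with positive diagonal. By the Schur product theorem, both $\pi$ and $J\mapsto J\circ S$ preserve the semidefinite order. Hence $\Gamma$ reverses it.

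Let $c_i$ be the singular values of $C$, padded with zeros, and let $d_i=J_{11}J_{22}-J_{12}^2c_i^2$. Then
$$\Gamma_{11}=\frac1M\sum_{i\le L}\frac{J_{22}}{d_i},\qquad\Gamma_{22}=\frac1M\sum_{i\le P}\frac{J_{11}}{d_i},\qquad\Gamma_{12}=-\frac1M\sum_i\frac{J_{12}c_i^2}{d_i}.\tag{5}$$
Consequently,
$$\operatorname{tr}(J\Gamma(J))=\frac1\alpha,\qquad|\operatorname{corr}\Gamma(J)|\le\rho^2|\operatorname{corr}J|,\qquad\frac{\tau}{2J_{22}}\le\Gamma_{22}\le\frac{1-\tau}{J_{22}-J_{12}^2/J_{11}},\tag{6}$$
and likewise with the indices exchanged.

The iteration maintains an estimate $\theta^t$ and a matrix $W^t\in\mathbb R^{M\times2}$. The rows $w^t_m$ of $W^t$ are modeled by $w^t=z+n^t$, where the $n^t$ are centered, jointly Gaussian and independent of $z$.

Given functions $f_t(y,w)\in\mathbb R^2$, let $J_t$ and $D_t$ be the expected Jacobians of $f_t(z_1z_2,w)$ in $z$ and in $w$, evaluated at $(z,w^t)$. Put
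$$X_t=(J_t\circ S)^{-1},\qquad H_{ts}=\mathbb E[f_t(y,w^t)f_s(y,w^s)^T].$$
With $f^t\in\mathbb R^{M\times2}$ having rows $f_t(y_m,w_m^t)$, one step is
$$\theta^{t+1}=X_t\big[M^{-1}\mathcal A^*(f^t)-(D_t\circ S)\theta^t\big],\qquad W^{t+1}=\mathcal A(\theta^{t+1})-f^t\Gamma(J_t).\tag{7}$$
The model covariances $\Omega_{ts}=\mathbb E[n^t(n^s)^T]$ are defined by
$$\Omega_{t+1,s+1}=M^{-1}\pi\big(X_t(H_{ts}\circ S)X_s\big).\tag{8}$$
Only the matrices $\Omega_t:=\Omega_{tt}$ are needed to run (7).

For the analysis we use an *artificial start*. It sets $\theta^0=\theta+e^0$ and $W^0=\mathcal A(\theta^0)$, where $e^0\sim\mathcal N(0,\nu S^{-1}/N)$ is independent of the data and $\nu$ is bounded. Correspondingly, $\Omega_0=\pi(\nu S^{-1}/N)$, and $n^0$ is independent of the later $n^t$.

**Lemma 2** *Run a fixed number of steps from the artificial start. Suppose that $J_t$ is symmetric, $J_t\circ S\succeq I/c$, $\Omega_t\succeq I/c$, $\|f_t(y,0)\|\le c$, and*
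$$\|f_t(y,w)-f_t(y',w')\|\le c\|w-w'\|+c(1+\|w\|)|y-y'|.$$
*Put $e^t=\theta^t-\theta$. Then, up to $o_P(1)$,*
$$\pi(\theta(e^t)^T)=0,\qquad\pi(e^t(e^s)^T)=\Omega_{ts},\qquad M^{-1}(W^t-Z)^T(W^s-Z)=\Omega_{ts}.$$

*Proof:* Let $U(h';x')=S^{1/2}\begin{bmatrix}h'&0\\0&x'\end{bmatrix}$. Then
$$\mathcal A(\theta')=GU(\theta'),\qquad U(\theta')^TU(\theta'')=\pi(\theta'\theta''^T),\qquad U^*(U(\theta')J^T)=(J\circ S)\theta'.$$
The run applies $G$ to the columns of $U(\theta)$ and $U(\theta^0)$, then $G^T$ to those of $f^0$, then $G$ to those of $U(\theta^1)$, and so on. Orthonormalize these vectors in order, obtaining $v_i\in\mathbb R^N$ and $l_j\in\mathbb R^M$. When a vector is linearly dependent on its predecessors, choose any new orthogonal direction.

Given the earlier products, $G$ is still standard Gaussian on the unexplored subspaces. Hence there are standard Gaussian vectors $g_i,g_j'$, each independent of all that precedes it, such that
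$$Gv_i=g_i+\sum_{j\text{ earlier}}l_j(v_i^Tg_j'-l_j^Tg_i),\qquad G^Tl_j=g_j'+\sum_{i\text{ earlier}}v_i(l_j^Tg_i-v_i^Tg_j').$$
Collect $v_i,l_j,g_i,g_j'$ as the columns of $\mathsf V,\mathsf L,\mathsf X,\mathsf Y$. The inner product of a Gaussian vector with an earlier unit vector is $O_P(1)$. Therefore, for the vectors used in the run,
$$Gv=(\mathsf X\mathsf V^T+\mathsf L\mathsf Y^T)v+O_P(\|v\|),\qquad G^Tl=(\mathsf V\mathsf X^T+\mathsf Y\mathsf L^T)l+O_P(\|l\|).\tag{9}$$

We prove by induction the first two claims, together with
$$W^t=\mathsf X\mathsf V^TU(\theta^t)+o_P(\sqrt M).\tag{10}$$
They imply the third claim, because $Z=\mathsf X\mathsf V^TU(\theta)$. They hold at $t=0$.

Suppose they hold up to time $t$. The rows of $Z,W^0,\dots,W^t$ are then, up to the error in (10), linear images of the i.i.d. rows of $\mathsf X$. The coefficient matrix is random, but it has fixed size and bounded norm. By the Lipschitz condition and a finite net, the law of large numbers holds uniformly over such matrices. Using also Gaussian integration by parts, we obtain
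$$\frac{(f^t)^Tf^s}M=H_{ts}+o_P(1),\qquad\frac{\mathsf X^Tf^t}M=\mathsf V^T\big(U(\theta)J_t^T+U(\theta^t)D_t^T\big)+o_P(1).$$
Here $(J_t,D_t)$ is continuous in the covariance of $(z,w^t)$, being the regression coefficient of $f_t$ on that nondegenerate vector. Substitution in (7) and (9) gives
$$e^{t+1}=M^{-1}X_tU^*(\mathsf Y\mathsf L^Tf^t)+o_P(1).$$

The main term is a linear combination of the $g_j'$. Its coefficient matrices $\mathsf L^Tf^t/\sqrt M$ have Gram matrices $H_{ts}+o_P(1)$. For deterministic $A$ of bounded norm, $g_i'^TAg_j'=\delta_{ij}\operatorname{tr}A+o_P(M)$, while $g_j'^TA\theta$ and $g_j'^TAe^0$ are $O_P(1)$. Expanding the inner products proves the first two claims at time $t+1$. It also gives
$$\mathsf L\mathsf Y^TU(\theta^{t+1})=f^t\pi(X_t)/M+o_P(\sqrt M).$$
This term is cancelled in (7), which proves (10). ■

## III. Spectral Initialization for Correlated Data

Let $\phi(y)=\min(y_+,K_0)$, where $K_0$ is an absolute constant chosen in Lemma 3. Define
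$$j=\tfrac12\mathbb E[\phi'(y)(z_1+z_2)^2],\qquad\beta=\frac{\mathbb E\phi^2}{\alpha j^2},\qquad\nu=\frac{\mathbb E[\phi^2(z_1+z_2)^2]}{\alpha j^2(1-\beta)},\qquad\psi=\frac{\phi}{1+\phi/(\alpha j)}.$$
We use the matrix of [1] with $y_m$ replaced by $\psi(y_m)$:
$$\tilde Y=S^{-1}\frac1M\sum_m\psi(y_m)\gamma_m\gamma_m^T.$$

Next, let $w=z+n$ with independent $n\sim\mathcal N(0,\Omega)$ and $\Omega\succ0$. Put
$$\mu=\mathbb E[z|w],\qquad V=(\Sigma^{-1}+\Omega^{-1})^{-1},\qquad s_\Omega(y,w)=V^{-1}\big(\mathbb E[z|y,w]-\mu\big).$$
For $y\ne0$, the conditional density of $z_1$ at $t$ is proportional to $|t|^{-1}$ times the $\mathcal N(\mu,V)$ density at $(t,y/t)$. Thus the score $s_\Omega$ is given by one-dimensional integrals, and it is smooth in $(y,w,r,\Omega)$ for $y\neq0$.

Let $\chi_K(y,w)\in[0,1]$ be a Lipschitz cutoff with compact support in $\{y\ne0\}$. It equals one when $1/K\le|y|\le K$ and $\|w\|\le K$.

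> **Algorithm 1: Weighted spectral initialization with message passing**
>
> INPUTS: $\{y_m,a_m,b_m\}_{m=1}^M$, $C$, $T$ and $K$
>
> OUTPUTS: $h_0$ and $x_0$
>
> **Step 1:** *Normalizing.* Let $\bar y$ be the sample mean and $\hat\sigma^2=M^{-1}\sum y_m^2-2\bar y^2$. Divide the $y_m$ by $\hat\sigma\operatorname{sign}\bar y$. Use $\min(|\bar y|/\hat\sigma,\rho)$ in place of $r$.
>
> **Step 2:** *Finding the eigenvector.* Let $\hat\theta$ be a leading eigenvector of $\tilde Y$ with $\hat\theta^TS\hat\theta=2+2r+\nu$. Form $\hat W$ by subtracting $\psi(y_m)(\gamma_m^T\hat\theta)\mathbf 1^T\Gamma(j\mathbf 1\mathbf 1^T)$ from row $m$ of $\mathcal A(\hat\theta)$.
>
> **Step 3:** *Refining.* From $(\hat\theta,\hat W)$ and $\Omega_0=\pi(\nu S^{-1}/N)$, run $T$ steps of (7)–(8) with $f_t=\chi_Ks_{\Omega_t}$. Return the two blocks of the last estimate, multiplied by $\sqrt{\hat\sigma}\operatorname{sign}\bar y$ and by $\sqrt{\hat\sigma}$, respectively.

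The main result is stated without the normalization of Section II.

**Theorem 1** *There is $r_0=r_0(\rho,\tau)>0$ with the following property. Assume (2) and either*

*(a) $M\ge5N/4$; or*

*(b) $M\ge N$ and $|r|\le r_0$.*

*For each $\delta>0$ there are $T,K$, depending only on $\rho,\tau,\delta$, such that w.h.p. Algorithm 1 satisfies:*

*(P1) $\|h_0\|$ and $\|x_0\|$ are within a factor $1\pm\delta$ of $\sqrt{\|h\|\|x\|}$;*

*(P2) $\|h_0x_0^T-hx^T\|_F\le\delta\|h\|\|x\|$.*

*If also $M\ge(1+\varepsilon)N$, which holds in case (a) with $\varepsilon=1/4$, and $\delta$ is small enough in terms of $\rho,\varepsilon$, then w.h.p. the iterations (4) satisfy*
$$\|h_ix_i^T-hx^T\|_F\le(1-c)^i\|h\|\|x\|\quad\text{for all }i,$$
*where $c=c(\rho,\varepsilon)>0$.*

The next three subsections give the proof.

### A. The leading eigenvector

**Lemma 3** *For a suitable $K_0$ we have $\beta\le0.97$. Run $k$ steps from the artificial start with $f_t=\phi(y)(\mathbf 1^Tw)\mathbf 1$. Then $\Omega_k=\Omega_0$ and, for one choice of sign,*
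$$\|\theta^k\mp\hat\theta\|+M^{-1/2}\|W^k\mp\hat W\|_F\le c\beta^{k/2}+o_P(1),$$
*with $c$ independent of $k$. The two largest eigenvalues of $\tilde Y$ are w.h.p. separated by a constant.*

*Proof:* The variables $\zeta_\pm=(z_1\pm z_2)/\sqrt{2\pm2r}$ are independent standard normals, and $2y=(1+r)\zeta_+^2-(1-r)\zeta_-^2$. Polar coordinates give, for $r\ge-1/10$,
$$A_r:=\mathbb E[\zeta_+^21_{y>0}]=\frac12+\frac{\arcsin r+\sqrt{1-r^2}}\pi\ge0.78.$$
For $K_0=\infty$ we have $j=(1+r)A_r$. Integration by parts gives
$$\mathbb E[\zeta_+^2y_+]=\mathbb Ey_++(1+r)A_r\le\tfrac32(1+r)A_r.$$
Since $y_+\le(1+r)\zeta_+^2/2$, it follows that $\mathbb Ey_+^2/j^2\le3/(4A_r)<0.962$. Truncation converges uniformly in $r$, so a large $K_0$ gives $\beta\le0.97$.

*An approximate eigenvector.* Let $d=\mathbb E\phi$. Then $J_t=j\mathbf 1\mathbf 1^T$, $D_t=d\mathbf 1\mathbf 1^T$ and $\mathbf 1^T\Omega_0\mathbf 1=\nu$. The definition of $\nu$ gives, inductively, $H_{tt}=\alpha j^2\nu\mathbf 1\mathbf 1^T$ and $\Omega_t=\Omega_0$.

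By (8), the variance of $\mathbf 1^T(n^{t+1}-n^t)$ is $2\nu\beta^t$. Put $\omega^t=W^t\mathbf 1$. Lemma 2 bounds both $\|\theta^{t+1}-\theta^t\|$ and $\|\omega^{t+1}-\omega^t\|/\sqrt M$ by $c\beta^{t/2}+o_P(1)$. The iteration reads
$$\omega_m^k=\gamma_m^T\theta^k-\frac{\phi(y_m)}{\alpha j}\omega_m^{k-1},\qquad j\theta^{k+1}+d\theta^k=S^{-1}\frac1M\sum_m\phi(y_m)\omega_m^k\gamma_m.$$
Up to root-mean-square errors $c\beta^{k/2}+o_P(1)$, the first equation gives $\phi(y_m)\omega_m^k=\psi(y_m)\gamma_m^T\theta^k$. The second then gives
$$\|\tilde Y\theta^k-(j+d)\theta^k\|\le c\beta^{k/2}+o_P(1).\tag{11}$$

*The second eigenvalue.* For $b>\sup\psi$, put $k_b=b\psi/(b-\psi)$ and $\Lambda(b)=b/\alpha+\mathbb Ek_b(y)$. We claim that $\lambda_2(\tilde Y)\le\Lambda(b)+o_P(1)$.

The matrix $\tilde Y$ is similar to $G^TYG/M$, where $Y=\operatorname{diag}(\psi(y_m))$. The samples of $\zeta_\pm$ form the vectors $Gu_\pm$ for orthonormal $u_\pm$. It suffices to bound $\|Y^{1/2}G\tilde v\|$ over unit vectors $\tilde v\perp u_+$. Write $\tilde v=pu_-+qv$, where $p^2+q^2=1$, $q\ge0$, and $v\perp u_\pm$ is a unit vector.

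Fix $p$ and condition on $Z$. For $a=Y^{1/2}u$ with $\|u\|=1$, compare $a^TGv$ with $a^Tg+\|a\|v^Tg'$, where $g,g'$ are standard Gaussian. The increment variance of the second process exceeds that of the first by
$$(\|a\|-\|a'\|)^2+2(\|a\|\|a'\|-a^Ta')(1-v^Tv')\ge0.$$
Put $\tilde g=pGu_-+qg$. The Sudakov–Fernique inequality, which allows equal nonzero means, bounds the conditional mean of $\sup_v\|Y^{1/2}G\tilde v\|$ by
$$\mathbb E\sup_u\big[a^T\tilde g+q\|a\|\|g'\|\big]\le\mathbb E\Big[\sum_mk_b(y_m)\tilde g_m^2+bq^2\|g'\|^2\Big]^{1/2}.$$
The last step is Cauchy–Schwarz, using $1=\sum_m u_m^2(1-\psi(y_m)/b)+\|a\|^2/b$.

As $k_b(y)$ decreases with $\zeta_-^2$, we have $\mathbb E[k_b\zeta_-^2]\le\mathbb Ek_b$. The bound is therefore at most $\sqrt{M(\Lambda(b)+o_P(1))}$. Gaussian concentration and a finite net in $p$ prove the claim.

Now $\Lambda(\alpha j)=j+d$ and $\Lambda'(\alpha j)=(1-\beta)/\alpha\ge c$. Taking $b$ slightly below $\alpha j$ gives $\lambda_2(\tilde Y)\le j+d-c$ w.h.p. Lemma 2 also gives $(\theta^k)^TS\theta^k=2+2r+\nu+o_P(1)$. Together with (11), these facts prove the gap and the bound on $\theta^k$. The bound on $W^k$ follows from (7). ■

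### B. The information in one equation

Define
$$F(\Omega)=\mathbb E[s_\Omega s_\Omega^T],\qquad\Phi(\Omega)=\operatorname{tr}(F(\Omega)\Omega).$$
The score has locally bounded fourth moments, so $F$ is continuous in $(r,\Omega)$. Integration by parts given $w$ shows that $J=\mathbb E[fs_\Omega^T]$ for each $f$ allowed in Lemma 2.

Moreover, $F$ reverses the semidefinite order. To see this, write $s_\Omega=\mathbb E[\Sigma^{-1}z-\Omega^{-1}n\,|\,y,w]$. If $\Omega'\preceq\Omega$, obtain $n$ by adding independent noise to $n'$. Then $\mathbb E[\Omega'^{-1}n'|z,n]=\Omega^{-1}n$. Hence $s_\Omega=\mathbb E[s_{\Omega'}|y,w]$, and Jensen's inequality applies.

Without the cutoff, (8) becomes $\Omega\mapsto\Gamma(F(\Omega))$. By (6), a positive definite fixed point must satisfy
$$\Phi(\Omega)=N/M.\tag{12}$$
Lower bounds on $\Phi$ therefore exclude fixed points.

**Lemma 4** *(i) $F\succ0$ and $\Phi>4/5$ for all $r$ and all $\Omega\succ0$.*

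*(ii) If $r=0$ and $\Omega$ is diagonal, then $F$ is diagonal and $\Phi>1$.*

*(iii) Let $\Omega=t\bar\Omega$, with $\bar\Omega$ in a compact set of positive definite matrices, and let $v=\operatorname{corr}\Omega$. As $t\to0$, uniformly,*
$$\Phi=1+c_*(1-2v^2)\,t\ln(1/t)+O(t),\qquad\operatorname{corr}F=\lambda\,\frac{\eta_rr-\eta_vv}{\eta_r+\eta_v}+o(1).$$
*Here $c_*$ lies between positive constants, $\eta_v=(1-v^2)^{-1/2}$, and $\lambda\in(0,1]$ equals one when $\Omega_{11}=\Omega_{22}$.*

*Proof:* Write $z=\mu+V^{1/2}\xi$, where $\xi$ is standard normal and independent of $w$. Let $\Pi$ exchange the two coordinates, and put
$$\varsigma=V_{11}V_{22}+V_{12}^2,\qquad B=V^{1/2}\Pi V^{1/2}/\sqrt\varsigma,\qquad p=BV^{-1/2}\mu,\qquad R=\|p\|^2.$$
Then $\operatorname{tr}B^2=2$, and $p$ is centered Gaussian with a covariance $\Xi\succ0$. Given $w$, the centered version of $y/\sqrt\varsigma$ is $u=p^T\xi+(\xi^TB\xi-\operatorname{tr}B)/2$. Its cumulants are
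$$\kappa_2=1+R,\qquad\kappa_3=3p^TBp+\operatorname{tr}B^3,\qquad\kappa_4=12\|Bp\|^2+3\operatorname{tr}B^4.$$

Let $\mathcal I(p)\preceq I$ be the second-moment matrix of $\mathbb E[\xi|y,w]$ given $w$. We have $\mathbb E[\xi u|w]=p$ and $\mathbb E[\xi u^2|w]=2Bp$. Bessel's inequality for the orthogonal functions $u$ and $u^2-\kappa_2-\kappa_3u/\kappa_2$ gives
$$\mathcal I(p)\succeq\frac{pp^T}{1+R}+\frac{qq^T}{\kappa_4+2\kappa_2^2-\kappa_3^2/\kappa_2},\qquad q=2Bp-\frac{\kappa_3}{\kappa_2}p.\tag{13}$$
Since $V^{1/2}FV^{1/2}=\mathbb E\mathcal I(p)$, this shows $F\succ0$. The identity $\Omega=V+V(\Sigma-V)^{-1}V$ gives
$$\Phi=\mathbb E\operatorname{tr}\big[\mathcal I(p)(I+B\Xi^{-1}B)\big].\tag{14}$$

(i) In an eigenbasis of $\Xi$, write $p_i=\sigma_ig_i$ with standard normal $g_i$. Let $m_i=\mathbb E[g_i^2/(1+R)]$, labeled so that $m_1\le m_2$. Then
$$\mathbb E\frac{p^TB\Xi^{-1}Bp}{1+R}=B_{11}^2m_1+B_{22}^2m_2+B_{12}^2\Big(\frac{\sigma_1^2}{\sigma_2^2}m_1+\frac{\sigma_2^2}{\sigma_1^2}m_2\Big)\ge2m_1.$$
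Hence $1-\Phi\le\mathbb E[(1-2g_1^2)/(1+R)]$. Condition on $g_2$ and factor out $1+\sigma_2^2g_2^2\ge1$. It remains to show, for all $t>0$, that
$$\Theta(t):=\mathbb E\frac{1-2g^2}{1+g^2/t^2}=t(1+2t^2)\mathcal M(t)-2t^2<\frac15,$$
where $\mathcal M(t)=e^{t^2/2}\int_t^\infty e^{-u^2/2}du$.

The limits of $\Theta$ at $0$ and $\infty$ are $0$ and $-1$, so it suffices to check critical points. Put $b=t^2$. Since $\mathcal M'=t\mathcal M-1$, a critical point satisfies
$$\mathcal M(t)=\frac{t(5+2b)}{1+7b+2b^2},\qquad\Theta(t)=\frac{b(3-2b)}{1+7b+2b^2}.$$
Thus $\Theta(t)\ge1/5$ would force $b\in[1/6,1/2]$.

By [21, 7.1.13], $\mathcal M(t)\le2/(t+\sqrt{t^2+8/\pi})$. Since $8/\pi>5/2$, we would have
$$(5+2b)\sqrt{b^2+5b/2}<2+9b+2b^2.$$
Squaring gives $-6b^3-14b^2+\frac{53}2b-4<0$. But this cubic is concave on $[1/6,1/2]$, with endpoint values $0$ and $5$. This contradiction proves (i).

(ii) Changing the signs of $z_1$ and $w_1$ shows that $F$ is diagonal. Here $B=\Pi$ and $\Xi=\operatorname{diag}(\sigma_1^2,\sigma_2^2)$. The last denominator in (13) is at most $2(R^2+8R+4)$, and
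$$\|q\|^2=4R-12p_1^2p_2^2(R+4)/(1+R)^2.$$
Given $R$, the polar angle $\varphi$ of $p$ has density proportional to $e^{k\cos2\varphi}$, where $k$ has the sign of $\sigma_1-\sigma_2$. Expanding the exponential gives $\mathbb E[\cos4\varphi|R]\ge0$ and $k\,\mathbb E[\cos2\varphi|R]\ge0$. Therefore
$$\mathbb E[p_1^2p_2^2|R]\le R^2/8,\qquad\mathbb E[p^TB\Xi^{-1}Bp|R]\ge\mathbb E[p^T\Xi^{-1}p|R].$$

For a smooth $\Psi$ with bounded derivative and $\Psi(0)=0$, integration by parts gives
$$\mathbb E[\Psi(R)\,p^T\Xi^{-1}p/R]=2\,\mathbb E\Psi'(R).\tag{15}$$
Apply (15) to $R/(1+R)$ and insert the preceding bounds in (14). The result is $\Phi-1\ge\mathbb E\Psi'(R)$, where
$$\Psi'(R)=\frac2{(1+R)^2}-\frac1{1+R}+\frac{R(5R^2+4R+8)}{4(1+R)^2(R^2+8R+4)}=\frac{R^3-24R^2+24R+16}{4(1+R)^2(R^2+8R+4)}.$$
The primitive vanishing at zero is
$$\Psi(R)=\frac{11R}{4(1+R)}-\frac34\ln(1+R)+\frac12\ln\frac{R^2+8R+4}4-\frac2{\sqrt3}\ln\frac{2+(2+\sqrt3)R}{2+(2-\sqrt3)R}.$$

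The cubic has exactly two positive roots, one in $(0,2)$ and one in $(22,23)$. So $\Psi$ increases initially, and its only interior local minimum lies in $(22,23)$. On that interval $\Psi'<10^{-4}$. To four decimals,
$$\Psi(23)=2.6354-2.3835+2.5944-2.7434>0.1.$$
Thus $\Psi>0$ on $(0,\infty)$, and (15) gives $\mathbb E\Psi'(R)>0$.

(iii) We first show that (13) is tight up to $O(R^{-2})$ as $R\to\infty$. Condition on $w$, set $\epsilon=R^{-1/2}$, and rotate so that $\hat p=p/\sqrt R$ is the first axis. Observing $y$ amounts to observing $\tilde y=\xi_1+\epsilon\xi^TB\xi/2$.

The field $\mathcal T=(-\partial_2\tilde y,\partial_1\tilde y)$ is divergence-free and tangent to the level sets of $\tilde y$. For a polynomial $k$, put $\mathcal Lk=\mathcal T\cdot\nabla k-(\mathcal T\cdot\xi)k$. Integration by parts gives $\mathbb E[\mathcal Lk|\tilde y]=0$.

Up to $O(\epsilon)$ in $L^2$, the polynomials $\xi_2$, $\xi_1\xi_2$ and $\xi_2^2-1$ equal $-\mathcal L1$, $-\mathcal L\xi_1$ and $-\mathcal L\xi_2$. So the conditional mean of any quadratic polynomial in $\xi$ is within $O(\epsilon)$ of a quadratic polynomial in $\tilde y$. Both $\xi_1-\tilde y$ and $\xi_2+\mathcal L1$ are $\epsilon$ times quadratic polynomials in $\xi$. Hence $\mathbb E[\xi|\tilde y]$ is within $O(\epsilon^2)$ of a quadratic polynomial in $\tilde y$. The deficit in Bessel's inequality is thus $O(\epsilon^4)$.

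Expanding (13), we obtain $\mathcal I(p)=\hat p\hat p^T+O(1/R)$ and
$$\operatorname{tr}\mathcal I(p)=1+\frac{2\|B\hat p\|^2-\frac32(\hat p^TB\hat p)^2-1}R+O(R^{-2}).$$
The average of the numerator over the unit circle is
$$\frac14-\frac3{16}(\operatorname{tr}B)^2=\frac{1-2v^2}{4(1+v^2)}+O(t).$$
The matrices $t\Xi$ lie in a compact set of positive definite matrices. Hence the density of $p$ is $c't(1+O(tR))$ on $R\le1/t$, with $c'$ between positive constants. Integrating over $1\le R\le1/t$ gives the stated logarithmic term. The other two regions, the remainders and the term $B\Xi^{-1}B$ in (14) contribute $O(t)$ to $\Phi-1$.

Finally, an angular integral gives $\mathbb E\hat p\hat p^T=\Xi^{1/2}/\operatorname{tr}\Xi^{1/2}$. For $2\times2$ matrices, $\Xi^{1/2}$ is proportional to $\Xi+\sqrt{\det\Xi}\,I$. In the limit, $\Xi$ is proportional to $\bar\Omega^{1/2}\Sigma\bar\Omega^{1/2}$. So $tF$ tends to a positive multiple of
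$$\Sigma/\sqrt{\det\Sigma}+\sqrt{\det\bar\Omega}\,\bar\Omega^{-1}.$$
This matrix has off-diagonal entry $\eta_rr-\eta_vv$ and diagonal entries $\eta_r+\eta_v(\Omega_{22}/\Omega_{11})^{\pm1/2}$. Their geometric mean is at least $\eta_r+\eta_v$, with equality when $\Omega_{11}=\Omega_{22}$. ■

### C. Convergence of the initialization

**Lemma 5** *There is $r_0(\rho,\tau)>0$ such that, uniformly under (a) or (b) of Theorem 1, the sequence $\Omega_{t+1}=\Gamma(F(\Omega_t))$ started at $\Omega_0$ decreases to zero.*

*Proof:* By (5), the maps $\Gamma$ allowed by (2) are locally bounded and equicontinuous. Their closure under locally uniform convergence is compact. Every map in it reverses order and satisfies (6). We work with this closure, noting that $\Omega_0=\alpha\nu\Gamma(\mathbf 1\mathbf 1^T)$.

The function $\phi(y)\mathbf 1^Tw$ has second moment $\alpha j^2\nu$, and its inner product with $s_{\Omega_0}$ is $j\mathbf 1$. Cauchy–Schwarz gives $F(\Omega_0)\succeq\mathbf 1\mathbf 1^T/(\alpha\nu)$, whence $\Omega_1\preceq\Omega_0$. Since $\Gamma\circ F$ preserves order, the whole sequence decreases.

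We next show that along any bounded sequence of $\Omega$ with $\Omega_{11}/\Omega_{22}\to0$, where $r$ and $\Gamma$ may also vary,
$$\limsup\ \Gamma(F(\Omega))_{22}/\Omega_{22}\le1-\tau.\tag{16}$$
Put $\tilde\mu=\Pi\mu$. The first term of (13) gives
$$F\succeq\mathbb E\frac{\tilde\mu\tilde\mu^T}{\tilde\mu^TV\tilde\mu+\varsigma},\qquad\text{with }V\preceq\Omega,\quad\varsigma\le2\Omega_{11}\Omega_{22}.\tag{17}$$
Let $b=-F_{12}/F_{11}$ and $u=(b,1)^T/\max(1,|b|)$. Then $F_{22}-F_{12}^2/F_{11}\ge u^TFu$. Along a subsequence, $u$ converges and $\tilde\mu$ has a nondegenerate Gaussian limit. In terms of these limits, Fatou's lemma gives
$$\liminf\ \Omega_{22}\,u^TFu\ge\mathbb E[(u^T\tilde\mu)^2/\tilde\mu_2^2].$$
The right side is infinite if $u_1\ne0$ and equals one otherwise. Now (6) gives (16). The same holds with the indices exchanged.

Since $|\operatorname{corr}\Omega_t|\le\rho^2$, a singular nonzero limit has exactly one zero diagonal entry, which contradicts (16). The limit is therefore zero or a positive definite fixed point. In case (a), Lemma 4(i) and (12) exclude the latter.

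For case (b), suppose that no $r_0$ works. Then there are bounded positive definite fixed points $\Omega^{(k)}$ with parameters $r_k\to0$. Pass to a subsequence on which they, and the maps $\Gamma$, converge. By (16), the ratio of their diagonal entries is bounded above and below. Their limit is thus zero or positive definite.

If it is zero, Lemma 4(iii) applies. By (6), $v_k=\operatorname{corr}\Omega^{(k)}$ satisfies
$$|v_k|\le\rho^2|\operatorname{corr}F|\le\rho^2|v_k|+o(1).$$
Hence $v_k\to0$, and $\Phi(\Omega^{(k)})>1$ for large $k$. This contradicts (12).

If the limit $\Omega^*$ is positive definite, it is a fixed point for $r=0$. By (5), on diagonal matrices $\Gamma(J)=\operatorname{diag}(\ell_1/J_{11},\ell_2/J_{22})$, with $0<\ell_i\le1-\tau$. Take $\Delta=b\operatorname{diag}(\ell_1,\ell_2)$ and let $b\to\infty$. By (17),
$$F_{11}(\Delta)\ge\frac{1-o(1)}{b\ell_2},\qquad F_{22}(\Delta)\ge\frac{1-o(1)}{b\ell_1}.$$
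For large $b$ we thus have $\Delta\succeq\Omega^*$ and $\Gamma(F(\Delta))\preceq\Delta$. The iterates from $\Delta$ are diagonal, decrease, and dominate $\Omega^*$. They converge to a diagonal positive definite fixed point, contradicting Lemma 4(ii) and (12).

Each $\Omega_t$ is continuous in $(\Gamma,r)$. Dini's theorem makes the convergence uniform. ■

*Proof of Theorem 1:* First use the true scale and the true $r$. Given $\delta'>0$, Lemma 5 provides $T$ with $\operatorname{tr}\Omega_T<\delta'^2/2$. The first $T$ iterates lie in a fixed compact set of positive definite matrices.

On such sets, $\mathbb E[\chi_Ks_\Omega s_\Omega^T]$ and $\mathbb E[\chi_K^2s_\Omega s_\Omega^T]$ converge uniformly to $F$ as $K\to\infty$. The right side of (8) is locally Lipschitz in $(J,H)$, uniformly in the dimension. For a large fixed $K$, the truncated recursion therefore meets the hypotheses of Lemma 2 and has $\operatorname{tr}\Omega_T<\delta'^2$.

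Append these $T$ steps to the $k$ artificial steps of Lemma 3. Do this for both $\theta$ and $-\theta$, which produce the same data, using opposite initial noises. By Lemma 2, the two runs end within $\delta'+o_P(1)$ of $\theta$ and $-\theta$, respectively.

On $\{\|G\|\le3\sqrt M\}$, each step is Lipschitz in $(\theta^t,W^t/\sqrt M)$ with a dimension-free constant. By Lemma 3, the run from $(\hat\theta,\hat W)$ therefore ends within
$$\delta'+c_{T,K}\beta^{k/2}+o_P(1)$$
of $\pm\theta$. The constant $k$ can be taken as large as we wish.

It remains to account for Step 1. With $\sigma=\|h\|\|x\|$, we have $\mathbb Ey_m=\sigma r$ and $\mathbb Ey_m^2=\sigma^2(1+2r^2)$. So $\hat\sigma/\sigma=1+o_P(1)$. After the sign change, $r$ is estimated to within $o_P(1)$, and $r\ge-1/10$ w.h.p. The argument above covers each admissible sign.

All coefficients and functions in the algorithm depend uniformly continuously on these estimates. So does the eigenvector, by the spectral gap. Estimation thus changes the result by $o_P(1)$, up to sign. Taking $\delta'$ small proves (P1) and (P2), and Lemma 1 proves the last assertion. ■

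**Remark 1** A singular value decomposition of $C$ and Step 2 cost $O(N^3)$ arithmetic operations. Each step of (4) or (7) costs $O(N^2)$. By the stability just used, the fixed-dimensional integrals need only be computed to accuracy $1/\log N$. Relative error $\eta$ is therefore reached in $O(N^3+N^2\log(1/\eta))$ operations, with constants depending on $\rho,\tau,\varepsilon$.

### D. Special cases

*Arbitrary dimensions.* Suppose only that $\|C\|\le\rho$ and $M\ge(\frac54+\varepsilon)(L+P)$. Pad $h,x$ with zeros, and $a_m,b_m$ with independent standard normals, until the total dimension is $\lfloor4M/5\rfloor$. Split the added coordinates evenly. The equations are unchanged, and (2) holds with $\tau$ depending on $\varepsilon$. Theorem 1(a) then applies as $M\to\infty$. This includes the fixed-dimension limit considered in [1].

*Random signals.* If the direction of $x$ is uniform and independent of $h$, then $\mathbb P(|r|>r_0)\le2e^{-Pr_0^2/2}$. Under (2), exact recovery therefore holds w.h.p. with $(1+\varepsilon)N$ equations, for every admissible $C$. This is the signal model used in the experiments of [1].

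*Strongly aligned signals.* Here the logarithmic term in Lemma 4(iii) changes sign and creates an obstruction.

**Theorem 2** *Fix $r\in(1/\sqrt2,1)$. For every $\rho<1$ sufficiently close to one, there is $c>0$ with the following property. If $L=P$, $C=\rho I$ and $N\le M\le(1+c)N$, then the recursion (8) from $\Omega_0$ satisfies $\Omega_t\succeq cI$ for all $t$, whichever functions $f_t$ allowed in Lemma 2 are used.*

*Proof:* The matrix $\begin{bmatrix}H_{tt}&J_t\\J_t&F(\Omega_t)\end{bmatrix}$ is the second-moment matrix of $(f_t,s_{\Omega_t})$. The Schur product theorem and a Schur complement give
$$X_t(H_{tt}\circ S)X_t\succeq(F(\Omega_t)\circ S)^{-1}.$$
Hence $\Omega_{t+1}\succeq\Gamma(F(\Omega_t))$ for any choice of $f_t$.

Consider $\Omega=b\begin{bmatrix}1&-u\\-u&1\end{bmatrix}$. By symmetry, $F=F(\Omega)$ has equal diagonal entries. By (5), so does $\Gamma(F)$, and its correlation is $-\rho^2\operatorname{corr}F$.

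Fix $u_1\in(1/\sqrt2,r)$. By Lemma 4(iii), as $b\to0$, $\operatorname{corr}F$ tends to an average of $r$ and $u$ with positive weights. For $\rho$ close to one and $b$ small, $\rho^2\operatorname{corr}F-u$ is therefore positive at $u=u_1$ and negative at $u=r$. At an intermediate zero, $\Gamma(F)$ is proportional to $\Omega$, and (6) gives
$$\Gamma(F(\Omega))=\frac{\Omega}{\alpha\Phi(\Omega)}.$$

Since $u\ge u_1>1/\sqrt2$, Lemma 4(iii) gives $\Phi(\Omega)<1$ for small $b$. Fix such a $b$, small enough that also $\Omega\preceq\Omega_0$ for every $\alpha\in[1,2]$. These choices do not depend on the dimension. Whenever $\alpha\le1/\Phi(\Omega)$, monotonicity gives $\Omega_t\succeq\Omega$ for all $t$. ■

By Lemmas 2 and 3, in this regime the estimates stay at a positive angle from $h$ and $x$ after any fixed number of steps. Thus (P2) fails for small $\delta$. Theorem 2 concerns the iterations (7) only, and it is not a lower bound for all efficient algorithms.

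## IV. Conclusions

For Gaussian data with a known cross-correlation of norm at most $\rho<1$ and comparable $L,P$, the bilinear system can be solved efficiently from $\frac54(L+P)$ equations. The factor falls to $1+\varepsilon$ when $|r|\le r_0$, even if $a_m$ and $b_m$ are strongly correlated.

The constant $r_0$ comes from compactness and is not explicit. We do not know whether Theorem 1(b) extends to all $|r|<1/\sqrt2$, or what the best factor for all signals is. Unknown $C$ and the singular case $a_m=b_m$ are not covered.
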